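\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Complete Asymptotic Expansions for Slowly Changing Finite Markov Chains
with Analytic Data, without Irreducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The known expansions for slowly changing Markov chains over long horizons require
irreducibility, or a class structure that does not change with time. They can fail
when a single transition rate touches zero. We show that every finite state Markov
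jump process with rate matrices $\e^{-m}Q(t,\e)$, where $Q$ is analytic and $t$
ranges over a compact interval, has a transition matrix with a complete asymptotic
expansion in terms $\e^\alpha(\log\e)^j$. Nothing is assumed about its classes or
time scales. The same holds for expected cumulative and discounted rewards with
analytic reward rates, and for discrete time chains along residue classes of the
horizon. Under uniform acceleration ($m=1$) the exponents are rational, with a
denominator that can be read off from the eigenvalues of $Q(t,0)$. For $m=2$, every
complex number with positive real part occurs as an exponent. Analyticity cannot be
weakened to infinite differentiability. These results follow from a general turning
point theorem: a singularly perturbed analytic linear system of any finite dimension
has a complete expansion, with oscillating factors in general, provided that its
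forward evolution is uniformly bounded.
\end{abstract}

\section{Introduction}

When the parameters of a Markov model drift slowly, it is natural to approximate the
model by a stationary one and then add corrections in powers of the drift speed $\e$.
For jump processes this leads to the uniform acceleration expansions of \cite{KYZ96}
and \cite{MW98}. \cite{ZHG18} developed such corrections for several performance
measures in discrete time, with the aim of an approximation theory for chains having
no special structure.

One structural hypothesis remains in all of this work. For the state at a distant time,
or the reward over a long horizon, the frozen chain must have a single recurrent class.
Yet time-of-day effects often act by switching transitions off, as when arrivals die
away or a repair crew goes off duty. Near such a time the frozen chain can relax more
slowly than its parameters change, however small $\e$ is. The correction terms then
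blow up, and the chain passes through a cascade of layers in which stationary
approximations fail. In the language of differential equations, the forward equation
has a turning point. This paper shows that a complete expansion still exists for every
finite chain with analytic data, and determines its form.

Section 2 states the result for jump processes with rate matrices $\e^{-m}Q(t,\e)$ on
$0\le t\le1$, with $Q$ analytic. Integer powers of $\e$ have to be replaced by terms
$\e^\alpha(\log\e)^j$, and nothing further is needed. The result is deduced from a
theorem, proved in Section 3, on analytic linear systems whose forward evolution is
bounded uniformly in $\e$. That theorem puts no restriction on the dimension or on the
way in which eigenvalues meet. It therefore also applies to finite dimensional
Schr\"odinger and Lindblad equations with analytic coefficients and arbitrary level
crossings.

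Section 4 treats the case $m=1$, which contains uniform acceleration. There, an
eigenvalue that vanishes to order $k$ contributes powers of $\e^{1/(k+1)}$, and no other
roots of $\e$ enter. Section 5 carries the theory over to discrete time. In the
parametrization $P_k=P((k-1)\e)$ of \cite{ZHG18}, with $P(\cdot)$ analytic, it expands
the expected cumulative reward over $n=1/\e$ steps to all orders, along residue classes
of $n$ if there are periodic classes. Their expansion of this reward needs only two
derivatives, but it assumes $n=o(\e^{-1/4})$, irreducibility and aperiodicity. Section 6
shows by example that roots, logarithms and arbitrary complex exponents with positive
real part all occur, and that smoothness alone is not enough. Our expansions are
asymptotic. We claim neither convergence nor closed formulas for their coefficients.

The closest results for Markov chains are those of \cite{YZ98} and \cite{YZB00}, who
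allow two time scales, several recurrent classes and transient states, but fix the
classes once and for all. \cite{AFGG12} prove adiabatic theorems for contracting
evolutions, with an expansion when there is a spectral gap and convergence when there
is none. \cite{CWSC83} handle any number of time scales for generators that do not
depend on time. The literature on turning points is described by \cite{Wasow85}.
\cite{IS63} reduce general equations on a family of shrinking domains, and \cite{BM15}
compute formal solutions of systems. The difficulty is to connect these domains. The
complete expansions across a turning point that we know of concern particular
configurations, such as the crossing of two energy levels \citep{Hagedorn89} or classes
of scalar equations \citep{FS13,Sussman23}.

Most of our tools are classical. They are stretching along a Newton polygon
\citep{IS63}, blow-up \citep[as in][]{KS22,Sussman23}, Sibuya's block diagonalization
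\citep[see][]{Wasow85}, the Poincar\'e--Dulac normal form, and a theorem of
\cite{Malgrange74}. We also use the fact, central to \cite{CWSC83}, that a non-zero
nilpotent matrix cannot generate a bounded semigroup. Our contribution is to apply this
fact to limits of the non-stationary evolution, whose boundedness survives every
stretching and splitting. Nilpotent leading terms, the main obstacle in the general
theory, then never appear, and the domains can be connected by an induction on the
dimension.

\section{Approximating Performance Measures for Jump Processes}

Let $X_\e=(X_\e(t):0\le t\le1)$ be a Markov jump process on a finite set $S$, with rate
matrix $\e^{-m}Q(t,\e)$ at time $t$. If $m=1$ and $Q$ does not depend on $\e$, this is
the process with slowly changing rate matrices $Q(\e u)$, $0\le u\le1/\e$, written in
the time $t=\e u$. Larger values of $m$ allow a hierarchy of rates, as in dependability
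models with rare failures.

Matrices are multiplied from left to right in order of increasing time, and $\|\cdot\|$
is the maximum absolute row sum. \emph{Analytic} means real-analytic, with complex values
allowed, and \emph{smooth} means $C^\infty$ up to the boundary. We write $O(\e^\infty)$
for a quantity that is $O(\e^N)$ for every $N$, uniformly in any other variables.

A matrix function $F(\e)$ has a \emph{power-log expansion} if, for every $N$,
\begin{equation}\label{eq:exp}
F(\e)=\sum_{\alpha\in\mathcal E,\ \re\alpha\le N}\e^\alpha p_\alpha(\log\e)+O(\e^N)
\qquad\text{as }\e\downarrow0.
\end{equation}
Here $\mathcal E\subset\{\re\alpha\ge0\}$ is a fixed set for which each of these sums is
finite, and the $p_\alpha$ are polynomials with matrix coefficients. The expansion is
\emph{proper} if $p_0$ is constant and every other exponent has positive real part. Both
properties are preserved by sums, products and the substitution $\e\mapsto\e^{1/q}$. By
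Taylor's theorem, smooth functions of $\e\ge0$ have proper expansions. So does $\Phi(F)$,
if $F$ has one and $\Phi$ is analytic near $p_0$.

For an analytic matrix function $A_0(t)$ on a compact interval, let $K(A_0)$ be the set
of $k>0$ such that, for some $t_0$ in the interval, an eigenvalue of $A_0(t)$ has exact
order $|t-t_0|^k$ as $t\to t_0$. Only finitely many $t_0$ contribute, namely the zeros of
the lowest coefficient of the characteristic polynomial that is not identically zero.

\begin{assumption}\label{as:1}
The number $m$ is a positive integer, and the matrices $Q(t,\e)$ and $B(t,\e)$ are
analytic in a neighborhood of $[0,1]\times\{0\}$. For $0\le t\le1$ and small $\e\ge0$,
$Q(t,\e)$ is a rate matrix.
\end{assumption}

The matrix $B$ is otherwise arbitrary and will carry the rewards. The \emph{evolution}
of a matrix function $A(t,\e)$ is the solution $U_\e(s,t)$, $s\le t$, of
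\[
\partial_tU_\e(s,t)=U_\e(s,t)A(t,\e),\qquad U_\e(s,s)=I.
\]

\begin{theorem}\label{thm:1}
Let Assumption \ref{as:1} hold, and let $U_\e$ be the evolution of $\e^{-m}Q+B$.
\begin{itemize}
\item[i)] $U_\e(0,1)$ has a proper expansion.
\item[ii)] If $m=1$, then $K=K(Q(\cdot,0))$ consists of integers, and all exponents are
integer multiples of $1/q$, where $q=\operatorname{lcm}\{k+1:k\in K\}$. If $K$ is empty,
the expansion is a power series in $\e$.
\end{itemize}
\end{theorem}

With $B=0$, the evolution is the transition matrix $P_\e(s,t)$ of $X_\e$, so the theorem
expands $\E\, r(X_\e(1))$. Now let $r(t,z)$ be a reward rate, analytic in $t$. Adjoin an
isolated state $\Delta$, and let the only non-zero entries of $B$ be
$B(z,\Delta)=e^{-\beta t}r(t,z)$ for $z\in S$. Then
\[
U_\e(0,1)(z,\Delta)=\E_z\int_0^1e^{-\beta t}r(t,X_\e(t))\,dt,
\]
which covers cumulative and discounted rewards. Making a set absorbing, with $r=0$ there,
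gives the reward earned up to the minimum of $1$ and its hitting time. The choice
$B=\theta\diag(r)$ gives the moment generating function of the cumulative reward. If $Q$
and $r$ have period $1$ in $t$ and $\beta>0$, the infinite horizon discounted reward is
$(I-e^{-\beta}P_\e(0,1))^{-1}$ times the reward for one period, so it too has a proper
expansion.

Piecewise analytic data are handled by multiplying expansions. Part i) also applies to
$U_\e(s(\e),t(\e))$ when $0\le s(\e)\le t(\e)\le1$ are convergent power series in a root
of $\e$. To see this, take that root as the parameter and map $[s(\e),t(\e)]$ affinely
onto $[0,1]$. Times inside the layers are therefore covered as well.

The proof uses just two consequences of the Markov structure. Call $A$ \emph{stable} if
$\|U_\e(s,t)\|$ is bounded over all $s\le t$ and all small $\e>0$. A \emph{local limit}
is a limit of matrices $U_{\e_n}(s_n,t_n)$, where $\e_n\to0$ and $s_n\le t_n$ converge to
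a common point. Call a stable $A$ \emph{non-oscillating} if every eigenvalue of modulus
one of every local limit is a root of unity. A \emph{phase} is a function
$f(\e^{-1/q})+g(\e^{-1/q})\log\e$, with $f$ and $g$ real polynomials and $q$ a positive
integer.

\begin{theorem}\label{thm:2}
Let $A=\e^{-m}A_1+A_2$ be a $d\times d$ matrix function, where $m\ge0$ is an integer,
$A_1$ is analytic near $[0,1]\times\{0\}$, and $A_2$ is smooth on $[0,1]\times[0,\e_0)$.
Suppose that $A$ is stable.
\begin{itemize}
\item[i)] $U_\e(0,1)$ is a finite sum $\sum_je^{\ii\phi_j(\e)}F_j(\e)$, where each
$\phi_j$ is a phase and each $F_j$ has a power-log expansion.
\item[ii)] If $A$ is non-oscillating, then $U_\e(0,1)$ has a proper expansion.
\item[iii)] If $A$ is non-oscillating and $m=1$, then the conclusions of Theorem
\ref{thm:1} ii) hold with $K=K(A_1(\cdot,0))$.
\end{itemize}
\end{theorem}

Unitary evolutions and evolutions by quantum channels are stable, so part i) applies to
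them. Stability is nevertheless a real restriction. For instance, it fails for the usual
first order form of Airy's equation. Sections 3 and 4 prove Theorem \ref{thm:2}.

\begin{proof}[Proof of Theorem \ref{thm:1}]
Since $\|P_\e(s,t)\|=1$, variation of constants gives
\[
\|U_\e(s,t)-P_\e(s,t)\|\le e^{(t-s)\sup\|B\|}-1.
\]
Hence $\e^{-m}Q+B$ is stable and its local limits are stochastic matrices. By the
Perron--Frobenius theorem, their eigenvalues of modulus one are roots of unity. Now apply
Theorem \ref{thm:2}.
\end{proof}

\section{Approximating Stable Systems across Turning Points}

We divide the time interval into finitely many pieces, which depend on $\e$ and have one
of two standard shapes. A \emph{cell} is one of the following regions of the
$(x,y)$-plane, together with a parameter $\e$ and a vector field $D$ such that $D\e=0$.
\begin{itemize}
\item A \emph{strip} is $[x_1,x_2]\times[0,\infty)$, where $x_1<x_2$, with $\e=y$ and
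$D=\partial_x$. Its \emph{monomials} are the functions $y^j$, for integers $j\ge0$.
\item A \emph{corner} is $[0,a]\times[0,b]$, with $\e=xy$ and
$D=x\partial_x-y\partial_y$. Its monomials are the functions $x^iy^j$, for integers
$i,j\ge0$.
\end{itemize}
Let $\Sigma$ be the compact part of the cell on which $\e=0$. Functions need only be
defined near $\Sigma$, and analytic ones are defined on a neighborhood of $\Sigma$ in the
plane. A \emph{unit} is an analytic function with no zero on $\Sigma$. For small $\e>0$,
the level set of $\e$ is a single trajectory of $D$, called the \emph{path}. In a corner
it runs from $(\e/b,b)$ to $(a,\e/a)$ in time $\log(ab/\e)$.

A \emph{system} on a cell is a matrix function $A=\e^{-m}A_1+A_2$, with $A_1$ analytic
and $A_2$ smooth. Its evolution $U(p,p')$ solves $DU=UA$ along the path from $p$ to $p'$.
Its \emph{transfer matrix} is the evolution along the whole path. Stability, local limits
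and non-oscillation are defined as before, with $p_n$ and $p_n'$ converging to a common
point of $\Sigma$.

A \emph{subdivision} is the result of finitely many of the following operations, each of
which divides the path into consecutive pieces. Primes denote the new coordinates.
\begin{itemize}
\item \emph{Cut.} Divide a strip at a fixed value of $x$. Or divide a corner into a
smaller corner $[0,a']\times[0,b']$ and two strips. The strips have $y'=\e$, and
respectively $x'=-y\in[-b,-b']$ and $x'=x\in[a',a]$.
\item \emph{Root.} Take $\delta=\e^{1/q}$ as the new parameter. A strip remains a strip.
A corner becomes $q$ corners, given for $k=q-1,\dots,0$ by
\begin{equation}\label{eq:root}
x=\delta^kx',\qquad y=\delta^{q-1-k}y',\qquad\delta=x'y'.
\end{equation}
Their sides have length $1$, except that $b'=b$ in the first and $a'=a$ in the last.
\item \emph{Zoom.} Given $x_0\in[x_1,x_2]$ and $w>0$, divide a strip into three cells with
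the same parameter $\e$. They are the corner $x=x_0-y'$ with $a'=1/w$ and $b'=x_0-x_1$,
the strip $x=x_0+\e x'$ with $|x'|\le w$, and the corner $x=x_0+x'$ with $a'=x_2-x_0$ and
$b'=1/w$. If $x_0$ is an endpoint, keep only the half that lies in $[x_1,x_2]$.
\end{itemize}
Each new cell maps to the old one by an analytic map $\psi$ with
$\psi(\Sigma')\subset\Sigma$. A monomial times a unit pulls back to a monomial times a
unit. Also $D'(f\circ\psi)=\kappa\,(Df)\circ\psi$, where $\kappa$ is a monomial times a
positive unit. On the new cell, the evolution is therefore that of the system
$\kappa\,A\circ\psi$. The old transfer matrix is the product of the new ones.

For smooth $G$ that is invertible on $\Sigma$, put $A^G=G^{-1}AG+G^{-1}DG$. Its evolution
is $G(p)^{-1}U(p,p')G(p')$. Call $A$ and $A'$ \emph{equivalent} if $A^G-A'=O(\e^\infty)$
for some such $G$. Paths have duration $O(\log(1/\e))$. So if $A$ is stable, Gronwall's
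inequality gives
\begin{equation}\label{eq:equiv}
U'(p,p')=G(p)^{-1}U(p,p')G(p')+O(\e^\infty).
\end{equation}
At either end of the path, $G$ is a smooth function of $\e$. To expand a transfer matrix,
we may thus replace a stable system by an equivalent one.

\emph{Stability and non-oscillation pass to the cells of a subdivision, to equivalent
systems, and to the blocks of a block diagonal system.} In the first case, local limits
remain local limits. In the second they are conjugated, by \eqref{eq:equiv}. In the third,
a local limit of one block extends to a local limit of the whole along a subsequence.

The first proposition removes the zeros of the leading coefficient.

\begin{proposition}\label{prop:prep}
Given a system $\e^{-m}A_1+A_2$, there is a subdivision on each cell of which the
transform of $\e^{-m}A_1$ is either analytic or of the form $\mu^{-1}H$. Here $\mu\ne1$ is
a monomial, and $H$ is analytic and is not the zero matrix at any point of $\Sigma$.
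\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:prep}]
Let $f$ be the sum of the squared moduli of the entries of $A_1$. It is analytic, and we
may assume that $f\not\equiv0$. Call a cell \emph{good} if the pullback of $f$ is a
monomial times a unit.

Consider first a corner, and write $f=\sum c_{ij}x^iy^j$ near the origin. The function
\[
\theta\mapsto\min\{i\theta+j(1-\theta):c_{ij}\ne0\},\qquad0\le\theta\le1,
\]
is piecewise linear with finitely many breakpoints, all rational. Take a root, with $q$ a
common denominator of the breakpoints. Under \eqref{eq:root}, $x^iy^j$ becomes the monomial
whose exponents are the values of $q(i\theta+j(1-\theta))$ at $\theta=(k+1)/q$ and
$\theta=k/q$. One pair $(i,j)$ minimizes both values, and distinct pairs give distinct
monomials. So on each new corner, $f$ is a monomial times a function that is non-zero at
the origin. After cutting, we have good corners and some strips.

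Consider next a strip. After division by a power of $y$, $f$ has finitely many zeros on
$\Sigma$. Cut out a short strip around each of them. The other strips are good. On a short
strip, the Weierstrass preparation theorem and Puiseux's theorem show that, after a root,
\begin{equation}\label{eq:split}
f=y^j\cdot\text{unit}\cdot\prod_l(x-\rho_l(y)),
\end{equation}
with finitely many analytic, complex valued $\rho_l$.

On any strip where \eqref{eq:split} holds, cut so that each piece contains at most one of
the values $\rho_l(0)$. Pieces containing none are good. On a piece containing such a value
$x_0$, the factors with $\rho_l(0)\ne x_0$ are units. For the other factors write
$\rho_l=x_0+\e\sigma_l(\e)$, and zoom at $x_0$ with $w>\max_l|\sigma_l(0)|$. On the three
new cells, $x-\rho_l$ equals
\[
-y'(1+x'\sigma_l),\qquad y'(x'-\sigma_l),\qquad x'(1-y'\sigma_l).
\]
Hence both corners are good, and \eqref{eq:split} holds again on the middle strip. On that
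strip $\kappa=\e$, so the order of the pole has dropped. We repeat this step, which needs
no further roots, until the pole has disappeared on the remaining middle strips.

On a good cell, let $\nu$ be the largest monomial that divides the pullback of $A_1$. Then
$f/\nu^2$ does not vanish identically on any side of $\Sigma$, so it is a unit. The
transform of $\e^{-m}A_1$ is therefore $y^jH$ on a strip and $x^iy^jH$ on a corner, with
$i,j\in\mathbb Z$ and $H$ nowhere zero on $\Sigma$. This has the required form unless
$ij<0$. In that case take a root with $q=|i-j|$. The new exponents are consecutive terms of
the arithmetic progression $ki+(q-k)j$, $0\le k\le q$. This progression vanishes at
$k=|j|$, so consecutive terms never have opposite signs.
\end{proof}

A smooth function is \emph{flat} on a set if it vanishes there with all its derivatives.
We use two classical results.
\begin{itemize}
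\item \emph{Borel's lemma.} Let $f_0,f_1,\dots$ be smooth functions of $v$ in a compact
box, and let $\chi$ be a smooth cutoff equal to $1$ near $0$. For suitable $\delta_k>0$, the
series $\sum_k\chi(z/\delta_k)z^kf_k(v)$ converges with all its derivatives. This
\emph{smooth realization} has Taylor series $\sum_kz^kf_k(v)$ at $z=0$, and it is flat
wherever all the $f_k$ are. Formal series in two variables can be realized in the same way.
\item \emph{Malgrange's theorem} \citep[Th\'eor\`eme 7.1, in the linear
case]{Malgrange74}. Let $k\ge1$ be an integer, $M(x)$ a smooth matrix function, and $g(x)$
a smooth vector function that is flat at $0$. Then $x^ku'=Mu+g$ has a smooth solution near
$0$ that is flat at $0$.
\end{itemize}

The next proposition is what connects neighboring time scales.

\begin{proposition}\label{prop:flat}
Let $A$ and $A'$ be systems on a corner such that $x^iA$ and $x^iA'$ are smooth for some
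$i\ge0$. Suppose that $A-A'$ is smooth and is flat on $\{x=0\}$. Then $A$ and $A'$ are
equivalent on a smaller corner. The same holds with $x$ and $y$ interchanged.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
We look for $G=I+Y$ such that
\begin{equation}\label{eq:Y}
DY+AY-YA'=A'-A
\end{equation}
holds up to $O(\e^\infty)$. Substitute $Y=\sum_ky^kY_k(x)$ and compare powers of $y$. This
gives
\[
xY_k'-kY_k+A(x,0)Y_k-Y_kA'(x,0)=g_k(x),
\]
where $g_k$ is determined by $Y_0,\dots,Y_{k-1}$ and is flat at $0$ if they are. After
multiplication by $x^i$, Malgrange's theorem yields a flat solution $Y_k$. It extends to
$[0,a]$ because the equation is linear and is regular for $x>0$.

Let $Y$ be a smooth realization of the series. It is flat on $\{x=0\}$, so $G$ is invertible
near the origin. The difference of the two sides of \eqref{eq:Y} is smooth and is flat on
both axes. By Taylor's formula in $x$ and then in $y$, it is $O(x^Ny^N)$ for every $N$.
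Interchanging $x$ and $y$ only changes the sign of $D$, which does not affect the argument.
\end{proof}

Logarithms and irrational exponents arise from smooth systems on corners.

\begin{proposition}\label{prop:smooth}
Let $A$ be a stable smooth system. On a strip, its transfer matrix is a smooth function of
$\e$. On a corner, it has an expansion of the form \eqref{eq:exp} whose exponents are among
the numbers $j-\lambda$, where $j\ge0$ is an integer and $\lambda$ is an eigenvalue of
$R=A(0,0)$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
On a strip this is smooth dependence on a parameter. By cutting, it is then enough to treat
a small corner. Let $R=R_s+R_n$ be the decomposition into commuting diagonalizable and
nilpotent parts.

The transformation $G=I+x^iy^jZ$, with $i+j\ge1$, adds $(i-j)Z+RZ-ZR$ to the coefficient of
$x^iy^j$ in the Taylor series of $A$. All its other effects are of higher degree. The range
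of this linear map in $Z$, together with the kernel of its diagonalizable part, spans all
matrices. Proceeding by degree and then using Borel's lemma, we obtain a smooth $G$ for which
$A^G$ has Taylor series
\begin{equation}\label{eq:normal}
R+\sum_{i+j\ge1}C_{ij}x^iy^j,\qquad R_sC_{ij}-C_{ij}R_s=(j-i)C_{ij}.
\end{equation}
Only finitely many values of $j-i$ occur, and
$x^iy^jC_{ij}=x^{-R_s}(\e^jC_{ij})x^{R_s}$. Let $N(\e)$ be a smooth realization of
$R_n+\sum_j\e^j\sum_iC_{ij}$, and put
\[
A'=R_s+x^{-R_s}N(xy)\,x^{R_s}.
\]
We can write $N=\sum_lN_l$, a finite sum over integers $l$, with $R_sN_l-N_lR_s=lN_l$.
Conjugation multiplies $N_l$ by $x^{-l}$, and $N_l$ is divisible by $\e^l$ when $l>0$. So
$A'$ is smooth and has the Taylor series \eqref{eq:normal}.

Thus $A^G-A'$ is flat at the origin. Let $E$ be a smooth realization of its Taylor series in
$y$. Then $E$ is flat on $\{x=0\}$, and $A^G-A'-E$ is flat on $\{y=0\}$. Two applications of
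Proposition \ref{prop:flat} show that $A$ is equivalent to $A'$ on a small corner. By
differentiation, one checks that the transfer matrix of $A'$ is
\[
(\e/b)^{-R_s}\,e^{\ell N(\e)}\,a^{R_s},\qquad\ell=\log(ab/\e).
\]

The matrix $N(0)=R_n+\sum_{i\ge1}C_{i0}$ is nilpotent. Indeed, $R_n$ preserves each
eigenspace of $R_s$, while $C_{i0}$ lowers the eigenvalue by $i$. Hence $e^{\ell N(0)}$ is a
polynomial in $\ell$. Expand $e^{\ell N(\e)}$ in powers of $N(\e)-N(0)$ by iterated
variation of constants. The $k$th term is a polynomial in $\ell$ whose coefficients are smooth
in $\e$ and are $O(\e^k)$. Its norm is at most $C\ell^d(C\e\ell^{d+1})^k$, with $C$
independent of $k$. So $e^{\ell N(\e)}$ has a power-log expansion with integer exponents, and
the factor $\e^{-R_s}$ supplies the rest.
\end{proof}

We next study a system near a pole. A matrix is \emph{Hurwitz} if all its eigenvalues have
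negative real part. Let $p$ be a point of $\Sigma$ in a strip, or the origin of a corner. A
\emph{small cell near $p$} means a substrip, or respectively a subcorner, whose set $\Sigma$
lies in a sufficiently small neighborhood of $p$.

\begin{proposition}\label{prop:pole}
Let $A=\mu^{-1}H+B$, with $\mu$ a monomial, $H$ analytic and $B$ smooth. Let $p$ be as above,
and let $\Lambda$ be the value of $\mu A$ at $p$.
\begin{itemize}
\item[i)] $e^{\tau\Lambda}$ is a local limit for every $\tau>0$.
\item[ii)] If $\mu\ne1$ and $\Lambda$ is Hurwitz, the transfer matrix of a small cell near $p$
is $O(\e^\infty)$.
\item[iii)] If $\mu\ne1$ and the spectrum of $\Lambda$ is divided into two disjoint non-empty
sets, then on a small cell near $p$ the system $A$ is equivalent to a system with two diagonal
blocks. If $H$ is already block diagonal for this division, the new system is
$\mu^{-1}H+B'$, where $B'$ is smooth and $B'(p)$ is the block diagonal part of $B(p)$.
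\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:pole}]
The smooth vector field $\mu D$ vanishes at $p$. So there are segments of paths, of duration
$\tau$ for this field, that shrink to $p$. In that time variable the coefficient matrix is
$\mu A$, which tends to $\Lambda$. This proves i).

For ii), choose an operator norm with $\|e^{\tau\Lambda}\|\le e^{-2c\tau}$ for some $c>0$. On
a small cell, the transfer matrix then has norm at most $\exp(-c\int\mu^{-1})$, the integral
being along the path. We have $\mu=O(\e)$ on the whole path of a strip, and during the first or
the last unit of time in a corner. So the integral is at least a positive multiple of $1/\e$.

For iii), note that $\Lambda=H(p)$. The spectral projections of $H$ onto the two groups of
eigenvalues are analytic near $p$. They give an analytic $G$ that makes $H$ block diagonal and
leaves $B$ smooth, so we may assume that $H$ has this form. We have $D\mu=c\mu$ for a constant
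$c$. We solve $DG+AG=G(\mu^{-1}H+B')$ formally with
\[
G=\sum_{k\ge0}\mu^kZ_k,\qquad B'=\sum_{k\ge0}\mu^kB_k,
\]
where $Z_0=I$, the other $Z_k$ have zero diagonal blocks, and the $B_k$ are block diagonal. It
suffices that, for $k\ge0$,
\[
HZ_{k+1}-Z_{k+1}H-B_k=\sum_{l=1}^kZ_lB_{k-l}-DZ_k-ckZ_k-BZ_k.
\]
The diagonal blocks of this equation determine $B_k$. The other blocks determine $Z_{k+1}$,
since the two blocks of $H$ have disjoint spectra. All these functions are smooth on one fixed
neighborhood of $p$, and $B_0$ is the block diagonal part of $B$.

Take smooth realizations of $\sum z^kZ_k$ and $\sum z^kB_k$, and set $z=\mu$. Then $G(p)=I$,
and $A^G-\mu^{-1}H-B'$ is $\mu^N$ times a smooth function for every $N$. If $\e$ divides $\mu$,
this is the required equivalence. Otherwise the cell is a corner and $\mu$ is a power of $x$ or
of $y$. Proposition \ref{prop:flat} then removes the remainder.
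\end{proof}

Part i) has the following consequence. If $A$ is stable, then $e^{\tau\Lambda}$ is bounded for
$\tau\ge0$. Hence
\begin{equation}\label{eq:key}
\begin{gathered}
\text{the eigenvalues of $\Lambda$ have real part at most $0$,}\\
\text{and those on the imaginary axis have no Jordan blocks of size greater than one.}
\end{gathered}
\end{equation}
If $A$ is also non-oscillating, the only possible eigenvalue on the imaginary axis is $0$. This
is because, for real $\theta\ne0$, the number $e^{\ii\tau\theta}$ is not a root of unity for
every $\tau>0$.

\begin{proof}[Proof of Theorem \ref{thm:2} i) and ii)]
We prove both statements for the transfer matrix of a stable system on any cell, by induction
on $d$. Both conclusions are preserved by products and by roots of $\e$, so we may subdivide
freely.

For i), we first make the trace of $A_1$ real. Put $\sigma=\e^{-m}\im(\tr A_1)/d$. Subtracting
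$\ii\sigma I$ from $A$ preserves stability, and it divides the transfer matrix by
$\exp(\ii\int\sigma)$. The integral along the path has the form
$\e^{-m}(f(\e)+g(\e)\log\e)$ with $f$ and $g$ real and analytic. This is clear on a strip. On a
small corner it follows by termwise integration, since $x^iy^j$ integrates to
\[
\frac{a^{i-j}\e^j-b^{j-i}\e^i}{i-j}\quad(i\ne j),\qquad\e^i\log(ab/\e)\quad(i=j).
\]
A general corner reduces to these cases by cutting. So $\exp(\ii\int\sigma)$ is $e^{\ii\phi}$
times a function with a proper expansion, where $\phi$ is a phase. For ii), we omit this step.

Now apply Proposition \ref{prop:prep}. On a cell where the system is smooth, use Proposition
\ref{prop:smooth}. On a corner, \eqref{eq:key} applies with $\mu=1$ and $\Lambda=R$, so the
exponents $j-\lambda$ have non-negative real part. In the non-oscillating case, each of them is
zero or has positive real part. The polynomial $p_0$ is then constant, because the transfer
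matrix is bounded. So the expansion is proper.

On any other cell, $A=\mu^{-1}H+B$ with $\mu\ne1$ and $H$ nowhere zero on $\Sigma$. Take $p$ as
in Proposition \ref{prop:pole}, so that $\Lambda=H(p)\ne0$. Suppose that $\Lambda$ had a single
eigenvalue and that it lay on the imaginary axis. By \eqref{eq:key}, $\Lambda=\ii\theta I$ with
$\theta\ne0$ real. In case i) this is impossible because the trace is real, a property that
subdivision preserves. In case ii) it contradicts non-oscillation.

Hence $\Lambda$ is Hurwitz or has at least two distinct eigenvalues. On a small cell near $p$,
Proposition \ref{prop:pole} shows that either the transfer matrix is $O(\e^\infty)$, or the
system is equivalent to one with two diagonal blocks. The blocks are stable systems of smaller
dimension, and in case ii) they are non-oscillating. The induction hypothesis applies to them.
For $d=1$, only the first alternative can occur.

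By compactness, a strip can be cut into finitely many small cells. A corner can be cut into a
small corner and two strips, on each of which the system is smooth or again has the form just
treated. This completes the induction.
\end{proof}

\section{Identifying the Exponents under Uniform Acceleration}

When $m=1$, the subdivision can be written down. Call a system on a cell \emph{layered} if
\[
A=\diag(\mu_1^{-1}H_1,\dots,\mu_r^{-1}H_r,0)+B,
\]
where the following conditions hold. The $\mu_j\ne1$ are monomials, and $\mu_{j+1}$ divides
$\mu_j$. Each $H_j$ is analytic and is Hurwitz at every point of $\Sigma$. The matrix $B$ is
smooth, and $B(0,0)=0$ if the cell is a corner. We allow $r=0$, and the zero block may be
absent.

\begin{proposition}\label{prop:layer}
The transfer matrix of a stable layered system has a power-log expansion with integer
exponents. On a strip, the expansion contains no logarithms.
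\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:layer}]
We use induction on $r$. For $r=0$, apply Proposition \ref{prop:smooth}, with $R=0$ on a corner.
For $r\ge1$, note that cutting preserves the layered form and does not increase $r$. Indeed,
positive units can be absorbed into the $H_j$, and a block whose pole disappears can be absorbed
into $B$. So it is enough to consider a small cell near a point $p$.

Merge blocks with equal $\mu_j$. Then $\mu_1A$ equals $\diag(H_1(p),0)$ at $p$. Proposition
\ref{prop:pole} iii) separates the first block from the rest. The first block has transfer
matrix $O(\e^\infty)$ by part ii). The rest, if there is any, is a layered system with smaller
$r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2} iii)]
Put $A_0=A_1(\cdot,0)$, so that $A-A_0(t)/\e$ is smooth. Fix $t_0$ and a side of $t_0$ in
$[0,1]$, and let $s=\pm(t-t_0)$ be positive on that side. We claim that there is an invertible
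matrix $G(s)$, analytic near $0$, with
\begin{equation}\label{eq:blocks}
G^{-1}A_0G=\diag(s^{k_1}H_1(s),\dots,s^{k_r}H_r(s),0),
\end{equation}
where $0\le k_1<\dots<k_r$ are integers and the $H_j(0)$ are Hurwitz.

Suppose that some analytic $G$ makes $A_0$ block diagonal. Consider a block that is not
identically zero, and write it as $s^kH(s)$ with $H(0)\ne0$. The system $G^{-1}A_0G/\e$ differs
from $A^G$ by a bounded term. It is therefore stable and has the same local limits. Take
$s_n\downarrow0$, $\e_n=s_n^{k+2}$, and a time interval of length $\tau s_n^2$ at distance $s_n$
from $t_0$. This exhibits $e^{\tau H(0)}$ as a local limit of the block. As in \eqref{eq:key}, it
follows that $H(0)$ is similar to the direct sum of a non-empty Hurwitz matrix and a zero matrix.
The spectral projections of $H(s)$ split the block analytically in the same way. Starting from
$G=I$ and repeating this step on the second summand, we obtain \eqref{eq:blocks}.

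The positive $k_j$ are exactly the elements of $K$ contributed by $t_0$, so $K$ consists of
integers. If $t_0$ contributes none, then $A^G$ is layered on a strip around $t_0$, and
Proposition \ref{prop:layer} gives a power series in $\e$. By compactness, this deals with
everything except short intervals $0\le s\le s_0$ on either side of finitely many points $t_0$.

On such an interval, put $\e=\delta^q$ and zoom $q$ times at $s=0$, with $w=1$. On the innermost
strip $\kappa=\e$, so the system is smooth there. The other cells are corners on which
$\kappa=s=\delta^lx$ and $\delta=xy$, for $l=0,\dots,q-1$. (To the left of $t_0$, interchange $x$
and $y$.) On the $l$th corner, the coefficient of $H_j$ is
\[
s^{k_j+1}/\e=x^{(l+1)(k_j+1)-q}\,y^{l(k_j+1)-q}.
\]
These two exponents are consecutive multiples of $k_j+1$. They are not both zero, and they do not
have opposite signs. So the coefficient is either the reciprocal of a monomial other than $1$, or
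a monomial that vanishes at the origin. The ratio of two such coefficients is a power of $s$, and
the smooth part of $A^G$ is multiplied by $s$. Each corner therefore carries a layered system. By
Proposition \ref{prop:layer}, only integer powers of $\delta$ occur.
\end{proof}

\section{Extension to Discrete Time Markov Chains}

We now consider a chain that makes $n$ transitions, with transition matrices $P(k/n,\e)$ for
$k=0,\dots,n-1$, where $\e=n^{-1/m}$.

\begin{assumption}\label{as:2}
The number $m$ is a positive integer, and the matrices $P(t,\e)$ and $B(t,\e)$ are analytic in a
neighborhood of $[0,1]\times\{0\}$. For $0\le t\le1$ and small $\e\ge0$, $P(t,\e)$ is stochastic.
\end{assumption}

Let $L$ be a positive integer such that $\zeta^L=1$ for every eigenvalue $\zeta$ of modulus one of
every $P(t,0)$, $0\le t\le1$. One can always take $L=\operatorname{lcm}(1,\dots,|S|)$. If all
recurrent classes of all the $P(t,0)$ are aperiodic, one can take $L=1$.

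\begin{theorem}\label{thm:3}
Let Assumption \ref{as:2} hold, and put
\[
W_n=\prod_{k=0}^{n-1}\Big(P(k/n,\e)+\frac1nB(k/n,\e)\Big),\qquad\e=n^{-1/m}.
\]
As $n\to\infty$ in any residue class modulo $L$, $W_n$ has a proper expansion in $\e$. If $m=1$,
the conclusions of Theorem \ref{thm:1} ii) hold with
$K=\bigcup_{\zeta^L=1}K(P(\cdot,0)-\zeta I)$.
\end{theorem}

The choices of $B$ in Section 2 give expansions of $\E\,r(X_n)$ and of
$n^{-1}\E\sum_{k<n}e^{-\beta k/n}r(k/n,X_k)$, with or without stopping at a hitting time. Shorter
horizons are included. If the drift speed is $n^{-1-l/m}$ for an integer $l\ge0$, use
$P(\e^lt)$ in place of $P(t,\e)$. A constant permutation matrix shows that residue classes cannot
be avoided.

\begin{proof}[Proof of Theorem \ref{thm:3}]
Put $h=\e^m$ and $M=P+hB$, and for now let $\e$ be any small positive number. We first interpolate
the product locally by differential equations.

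Fix $t_0\in[0,1]$. The eigenvalues of modulus one of $P(t_0,0)$ have no non-trivial Jordan blocks.
On an interval around $t_0$, an analytic change of basis therefore brings $P(t,0)$ to block
diagonal form with the following blocks. There is one block $P_\zeta(t)$ for each such eigenvalue
$\zeta$, with $P_\zeta(t_0)=\zeta I$, and possibly one block of norm less than $1$. We shorten the
interval so that the blocks have disjoint spectra and each $P_\zeta(t)$ is close to $\zeta I$.

A change of basis $G(t,\e)$ replaces $M$ by $G(t,\e)^{-1}M(t,\e)G(t+h,\e)$. For
$G=I+\e^kZ(t)$ with $k\ge1$, this adds $M(t,0)Z-ZM(t,0)$ to the coefficient of $\e^k$ and leaves
the lower coefficients unchanged. We can thus make $M$ block diagonal as a formal series in $\e$,
with all coefficients analytic on one fixed interval.

For the block belonging to $\zeta$, we next seek a series $\Lambda=\sum_k\e^k\Lambda_k(t)$ such
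that the block equals $\zeta V_\zeta(t,t+h)$, where $V_\zeta$ is the evolution of $\Lambda/h$. The
matrix $V_\zeta(t,t+h)$ is the value at $\sigma=1$ of the solution of
$\partial_\sigma V=V\Lambda(t+\sigma h,\e)$, $V(0)=I$. Take $\Lambda_0=\log(P_\zeta/\zeta)$. For
$k\ge1$, the coefficient of $\e^k$ in $V_\zeta(t,t+h)$ is
\[
\int_0^1e^{\sigma\Lambda_0}\Lambda_ke^{(1-\sigma)\Lambda_0}\,d\sigma
\]
plus terms determined by $\Lambda_0,\dots,\Lambda_{k-1}$. Since $\Lambda_0$ is small, we can solve
for an analytic $\Lambda_k$. Taking smooth realizations in $\e$, we obtain
\begin{equation}\label{eq:interp}
G(t,\e)^{-1}M(t,\e)G(t+h,\e)
=\diag\big((\zeta V_\zeta(t,t+h))_\zeta,\,M_0(t,\e)\big)+O(\e^\infty),
\end{equation}
where $G$ is smooth and $\sup\|M_0\|<1$. Each $\Lambda/h$ is the sum of
$\e^{-m}\sum_{k<m}\e^k\Lambda_k$ and a smooth function, as Theorem \ref{thm:2} requires.

We check the other hypotheses of that theorem on the part of the interval that lies in $[0,1]$.
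Products of consecutive matrices $M(s+kh,\e)$ are uniformly bounded and have $O(\e^{-m})$ factors.
So the identities \eqref{eq:interp} can be multiplied together with total error $O(\e^\infty)$.
Hence $V_\zeta(s,t)$ is bounded when $t-s$ is a non-negative multiple of $h$. A fraction of a step
contributes a bounded factor, so $\Lambda/h$ is stable.

For non-oscillation, let $V_\zeta(s_j,t_j)\to V$ with $s_j,t_j\to t_*$, and put
$\Lambda_*=\Lambda_0(t_*)$. The powers of $P_\zeta(t_*)$ are bounded. Its eigenvalues of modulus
one are $L$th roots of unity close to $\zeta$, so they equal $\zeta$. Hence $e^{\tau\Lambda_*}$
converges to a projection $\Pi$ as $\tau\to\infty$. If $(t_j-s_j)/h$ has a bounded subsequence,
then $V=e^{\tau\Lambda_*}$ for some $\tau\ge0$, and its eigenvalues of modulus one equal $1$.
Otherwise, for every $\tau$, $V$ is a uniformly bounded matrix times $e^{\tau\Lambda_*}$, so
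$V=V\Pi$. Moving $t_j$ back by less than $h$ then leaves the limit unchanged, and we may assume that
$t_j-s_j$ is a multiple of $h$. The corresponding products of the $M$'s converge along a subsequence
to a stochastic matrix. By \eqref{eq:interp}, each eigenvalue of $V$ is an eigenvalue of that matrix
times a power of $\zeta$. So $\Lambda/h$ is non-oscillating.

Now let $h=1/n$. For any large integer $J$, each interval $[i/J,(i+1)/J]$ lies in the interior of
one of the intervals constructed above. Break the product $W_n$ at the times
$u_i=\lfloor ni/J\rfloor/n$. By \eqref{eq:interp}, the $i$th part is
\[
G(u_i,\e)\,\diag\big((\zeta^{n(u_{i+1}-u_i)}V_\zeta(u_i,u_{i+1}))_\zeta,\,0\big)\,
G(u_{i+1},\e)^{-1}+O(\e^\infty).
\]
On a residue class modulo $JL$, the powers of $\zeta$ are constant, and $u_i=i/J-c_ih$ with $c_i$
constant. So $G(u_i,\e)$ and $V_\zeta(u_i,i/J)$ are smooth invertible functions of $\e$. Theorem
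\ref{thm:2} ii), applied to $V_\zeta(i/J,(i+1)/J)$, now gives a proper expansion of $W_n$ on that
residue class. When $m=1$, part iii) gives the stated exponents, because the eigenvalues of
$\Lambda_0$ and of $P_\zeta-\zeta I$ vanish to the same orders.

It remains to replace $JL$ by $L$. An expansion is determined by its values along any arithmetic
progression of $n$. Indeed, the leading part of a non-zero expansion is
$\e^a(\log\e)^jT(\log\e)$, where $T(u)$ is a non-zero finite linear combination of functions
$e^{\ii\theta u}$ with $\theta$ real. Such a $T$ is uniformly continuous and does not tend to $0$ as
$u\to-\infty$, while the gaps between successive values of $\log\e$ do tend to $0$. Apply the result
above with both $J$ and $J+1$. Within one class modulo $L$, every class modulo $JL$ meets every class
modulo $(J+1)L$. So all these classes have the same expansion.
\end{proof}

\section{Examples}

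The following jump processes show that the form of Theorem \ref{thm:1} cannot be simplified.

\medskip\noindent\emph{Roots.}
Let a process be absorbed at rate $t^k/\e$, with $k\ge1$. Its expected time before absorption
within $[0,1]$ is
\[
\int_0^1\exp\Big(-\frac{t^{k+1}}{(k+1)\e}\Big)dt
=\Gamma\Big(\frac{k+2}{k+1}\Big)\big((k+1)\e\big)^{1/(k+1)}+O(\e^\infty).
\]
Here $K=\{k\}$, so the denominator in Theorem \ref{thm:1} ii) is attained.

\medskip\noindent\emph{Logarithms.}
Let a process on $\{0,1\}$ start at $0$, jump up at rate $t^2/\e$, and jump down at rate
$t(1-t)/\e$. The probability $p(t)$ of state $1$ satisfies $\e p'=t(t-p)$. Hence
$p(t)=t-\sqrt\e\,F(t/\sqrt\e)$, where
\[
F(u)=e^{-u^2/2}\int_0^ue^{v^2/2}\,dv=u^{-1}+O(u^{-3})\qquad\text{as }u\to\infty.
\]
The expected time spent in state $1$ is therefore $\frac12-\frac\e2\log(1/\e)+O(\e)$.

\medskip\noindent\emph{Arbitrary exponents.}
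Let $\re\alpha>0$. Choose $c>0$ so large that $|1-\alpha/c|<1$ and $(c+1)^2>4|\alpha|$. For a large
integer $\ell$ and $\omega=e^{2\pi\ii/\ell}$, there is a probability vector $(w_j)$ on
$\mathbb Z/\ell\mathbb Z$ with $\sum_jw_j\omega^j=1-\alpha/c$.

Consider a machine that is either up or down and carries a label
$Z\in\mathbb Z/\ell\mathbb Z$. It starts up, with $Z=0$, and fails at rate $1/\e$. While down, it is
repaired at rate $t/\e^2$, which keeps the label. It is also replaced by a working machine with label
$Z+j$ at rate $cw_j/\e$. This is a process with $m=2$ and polynomial rates.

Put $f(s)=\E\,\omega^{Z(\e s)}$, and let $g(s)$ be the same expectation restricted to the event that
the machine is down. The forward equations give $f'=-\alpha g$ and $g'=f-ug$, where $u=s+c+1$. Thus
\[
f''+uf'+\alpha f=0,\qquad f(0)=1,\quad f'(0)=0.
\]
This is a form of the parabolic cylinder equation. It has one solution asymptotic to $u^{-\alpha}$ and
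one asymptotic to $u^{\alpha-1}e^{-u^2/2}$. Suppose that $f$ were a multiple of the second. With
$\rho=e^{u^2/2}$, integration by parts over $s\ge0$ would give
\[
\int\rho|f'|^2=\alpha\int\rho|f|^2,\qquad
(c+1)\int\rho|f|^2\le\int\rho'|f|^2\le2\int\rho|f||f'|.
\]
By the Cauchy--Schwarz inequality, these imply $(c+1)^2\le4|\alpha|$, a contradiction. Hence
$\E\,\omega^{Z(1)}=f(1/\e)\sim C\e^\alpha$ with $C\ne0$. Every exponent allowed by Theorem
\ref{thm:1} i) thus occurs already for $m=2$.

\medskip\noindent\emph{Smooth rates.}
Let a process be absorbed at rate $\e^{-1}t^{-2}e^{-1/t}$, which is smooth in $t\in[0,1]$. Its
expected time before absorption within $[0,1]$ is
\[
\int_0^1\exp(-e^{-1/t}/\e)\,dt\sim\frac1{\log(1/\e)}.
\]
A function with a proper expansion approaches its limit at a power rate, so this one has no such
expansion. Analyticity in Assumption \ref{as:1} cannot be replaced by smoothness, even for two states.

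\end{document}
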